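# Dependent Reachable Sets for Pure Pursuit, and a Sharp Convexity Threshold for Proportional Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines where an arbitrarily maneuvering agent can lead a faster agent that chases it by pure pursuit, assuming simple motion and point capture. The *dependent reachable set* is obtained exactly, at every time and in every dimension, from the orbits of a damped pendulum released from rest. The set of capture points is described by one scalar differential equation. An optimization problem is then solved for planar proportional navigation with gain $N\ge1$ and initial heading along the line of sight. Its capture set is convex if and only if the ratio of the slower speed to the faster one is at most $(2N-1)/(2N+1)$, and in that range the set is determined exactly. For pure pursuit the critical ratio is $1/3$.

## 1 Introduction

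When one agent follows another under a fixed feedback law, the followed agent effectively controls both. Makkapati, Vechalapu, Comandur and Hutchinson [1] call the follower the *dependent agent* and the other the *independent agent*. The positions to which the follower can be led at a given time form its *dependent reachable set* (DRS). The application that motivated this notion, deception in pursuit-evasion games [2], involves pure pursuit. However, the authors of [1] expected no closed form for that law and analyzed constant bearing pursuit instead. There the line of sight (LOS) never rotates, and all captures occur in the Apollonius disc.

For pure pursuit, the classical solutions concern targets on prescribed paths [3]. Makkapati and Tsiotras [4] studied the capture points of an evader with constant heading. Dorothy et al. [5] used this locus to show that pure pursuit can concede a target lying outside the Apollonius disc, and designed a different law that does not. For proportional navigation (PN), the nonlinear analyses in [6, 7, 8] give conditions under which a maneuvering target is captured, commonly with a speed advantage of $\sqrt2$. To the best of the author's knowledge, the exact set of capture points against arbitrary maneuvers has not been found for either law, nor has the DRS of pure pursuit.

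The closest result in spirit is the reachable set of a particle with bounded curvature, due to Cockayne and Hall [9]. Here the curvature bound depends on the range, which is itself controlled and may vanish. The proofs use classical tools: the multiplier rule behind the maximum principle [10], dynamic programming, Minkowski addition of curves, and the substitution that shows Hardy's inequality to be sharp.

The contributions, all for a faster dependent agent and point capture, are listed below.

1. The DRS of pure pursuit is determined for all times, speed ratios and dimensions. Each of its points is reached by a planar maneuver in which the LOS reverses its rotation at most once (Theorem 4.4).
2. The capture set of pure pursuit is determined. Every constant-heading run off the initial LOS is shown to end strictly inside it (Theorem 4.5).
3. For planar PN launched along the LOS, the convex hull of the capture set is obtained from a convex program for a function of one variable (Theorem 5.2).
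4. In the same setting, the capture set is shown to be convex exactly when the speed ratio is at most $(2N-1)/(2N+1)$. This is also exactly when no maneuver penetrates deeper than the head-on run (Theorem 5.5).

Section 2 formulates the problem, and Section 3 rewrites it in the LOS frame. Section 4 treats pure pursuit. Section 5 treats the optimization problem for PN, and Section 6 concludes.

## 2 Problem Statement

Two agents with positions $x_I,x_D\in\mathbb R^n$, $n\ge2$, start a distance $a$ apart. The dependent agent has speed $v_D$. The independent agent follows any Lipschitz path with speed at most $v_I$.

**Assumption 2.1.** The speed ratio $\nu=v_I/v_D$ lies in $(0,1)$.

Lengths are measured in units of $a$ and times in units of $a/v_D$, with $x_D(0)=0$ and $x_I(0)=(1,0,\dots,0)$. Put $z=x_I-x_D$ and $r=|z|$. Pure pursuit is the law $\dot x_D=z/r$, and *capture* is the first instant at which $r=0$. Since $-1-\nu\le\dot r\le-1+\nu$, capture occurs by the time $t_c=1/(1-\nu)$.

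**Definition 2.2.** The DRS $\mathcal D(t)$ is the set of positions $x_D(t)$ over all pursuits with no capture before time $t$. The *capture set* $\mathcal K$ is the set of all capture points.

Capture exactly at time $t$ is allowed, as in the closed sets displayed in [1]. The independent agent of [1] has speed exactly $v_I$ and a piecewise continuous heading. Theorem 4.4 shows that this restriction leaves $\mathcal D(t)$ unchanged. Since the independent agent may stop and wait, $\mathcal K$ is also the set of points it can visit.

**Problem 2.3.** Determine $\mathcal D(t)$ for $0\le t\le t_c$, and determine $\mathcal K$.

Lemma 3.2 reduces this problem to the plane, which is identified with $\mathbb C$. The following sets are used in its solution:
$$
\mathcal S=\{(X,T):X\in\mathcal D(T)\}\subset\mathbb C\times\mathbb R,\qquad \mathcal T=\bigcup_t\mathcal D(t).
$$

## 3 Reachable Sets in the Line-of-Sight Frame

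Write $z=re^{i\theta}$ and $\dot x_I=ue^{i\theta}$, where the control $u=u_1+iu_2$ is measurable and $|u|\le\nu$. Introduce the backward clock
$$
s=-\int_0^t\frac{dt}{r},
$$
and let a prime denote $d/ds$. A pursuit that ends at $x_D(T)=X$ occupies an interval $-S\le s\le0$, and $S=\infty$ exactly when it ends in capture. Since $z'=(1-u)z$,
$$
z(s)=\exp\int_s^0(u-1),\qquad X=\int_{-S}^0z\,ds,\qquad T=\int_{-S}^0|z|\,ds. \tag{1}
$$
Conversely, every control $u$ and every $S\in[0,\infty]$ define a pursuit.

The remaining displacement and time, relative to the current LOS, are $\zeta=(X-x_D)/z$ and $\tau=(T-t)/r$. They satisfy $|\zeta|\le\tau\le t_c$, they equal $(X,T)$ at $s=0$, and
$$
\zeta'=1-\zeta+u\zeta,\qquad \tau'=1-\tau+u_1\tau. \tag{2}
$$
A *history* is a solution of (2) that either starts from $(0,0)$ at a finite $s=-S$, or is bounded on $(-\infty,0]$. By variation of constants, its value at $s=0$ is given by (1). Hence $\mathcal S$ is the set of endpoints of histories, and $\mathcal K$ is the set of values $\zeta(0)$ with $S=\infty$.

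**Lemma 3.1.** *The sets $\mathcal S$, $\mathcal T$ and $\mathcal K$ are compact, symmetric under conjugation, and forward invariant under (2). The first is star-shaped about $(1,1)$ and the other two about $1$. Moreover, $\mathcal K$ contains the Apollonius disc $|\zeta-1|\le\nu|\zeta|$.*

*Proof.* The controls form a weak-$*$ compact metrizable set, and $|z(s)|\le e^{(1-\nu)s}$. By dominated convergence, (1) is continuous in $(u,S)$, which gives compactness. Conjugating controls gives symmetry, and prolonging histories gives invariance. The control $u=0$ moves every point straight toward $(1,1)$. Finally, a constant $u$ with $S=\infty$ gives $X=1/(1-u)$, and these points fill the disc. ∎

**Lemma 3.2.** *Let a pursuit in $\mathbb R^n$ end at time $T$ at $X=(X_1,X^\perp)\in\mathbb R\times\mathbb R^{n-1}$. Then a planar history with the same $S$, and with $\operatorname{Im}\zeta\ge0$ throughout, ends at $(X_1+i|X^\perp|,T)$. In particular, the DRS and the capture set in $\mathbb R^n$ are obtained by rotating the planar sets about the initial LOS.*

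*Proof.* Put $e=z/r$, $Y=X-x_D$, $A=\langle Y,e\rangle$ and $B=|Y-Ae|$. Write $\dot x_I=u_1e+w$ with $w\perp e$. Set $u_2=\langle Y,w\rangle/B$ where $B>0$, and $u_2=0$ elsewhere. Then $u_1^2+u_2^2\le\nu^2$.

From $\dot e=w/r$ and $\frac{d}{dt}|Y|^2=-2A$ one obtains, almost everywhere (a.e.),
$$
\dot r=u_1-1,\qquad \dot A=-1+Bu_2/r,\qquad \dot B=-Au_2/r.
$$
The last identity also holds on $\{B=0\}$, where $\dot B=0$ a.e. Thus $\zeta=(A+iB)/r$ and $\tau=(T-t)/r$ form the required history. Conversely, a planar pursuit can be performed in any plane through the initial LOS. ∎

**Lemma 3.3.** *Let a history whose control is not a.e. real end on $\partial\mathcal S$. Then there are a constant $h$ and an angle $\phi(s)$ with $\phi'=u_2$ such that $\omega=e^{i\phi}\bar\zeta-h\tau=:f+ip$ satisfies, a.e.,*
$$
\bar u\omega=\nu|\omega|,\qquad p'=\sin\phi-(1-u_1)p,\qquad f'=-p\phi',\qquad \cos\phi-f+\nu|\omega|=h. \tag{3}
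$$
*The same conclusion holds with $h=0$ if instead $\zeta(0)\in\partial\mathcal T$, or if $S=\infty$ and $\zeta(0)\in\partial\mathcal K$.*

*Proof.* Consider variations $\delta u=v-u$ with $|v|\le\nu$, together with small variations $\delta S$ when $S<\infty$. By (1) and Fubini's theorem,
$$
\delta X=\int_{-S}^0\delta u\,z\zeta\,ds+z(-S)\,\delta S,\qquad
\delta T=\int_{-S}^0\delta u_1\,r\tau\,ds+r(-S)\,\delta S.
$$
These vectors form a convex set containing $0$. Suppose that $0$ were interior to it. Then $0$ would be interior to the convex hull of finitely many of the vectors. The endpoint is a $C^1$ function of their nonnegative weights, so by Brouwer's theorem it would be interior to $\mathcal S$.

Hence some $(P,h)\ne0$ satisfies $\operatorname{Re}(P\,\overline{\delta X})-h\,\delta T\le0$ for all variations. For $\mathcal T$ and $\mathcal K$, the argument is applied to $X$ alone and gives $h=0$.

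It follows that $u(s)$ maximizes $\operatorname{Re}[\bar u(Pe^{-i\theta}\bar\zeta-h\tau)]$ a.e. If $P=0$, then $u$ is real, which is excluded. So one may take $P=e^{i\beta}$ and $\phi=\beta-\theta$. This proves the first identity in (3). When $S<\infty$, varying $S$ also gives $\cos\phi(-S)=h$.

By (2),
$$
\omega'=e^{i\phi}-h-(1-u_1)\omega, \tag{4}
$$
whose imaginary part is the second identity. Let $E=\cos\phi-f+\nu|\omega|-h$. The real part of (4) gives $E=f'+u_2p$. Since $(\nu|\omega|)'=u_1f'+u_2p'$ a.e., differentiation gives $E'=-(1-u_1)E$. If $S<\infty$, then $E(-S)=0$. If $S=\infty$, then $E$ is bounded on $(-\infty,0]$. In both cases $E\equiv0$, which proves the remaining identities. ∎

## 4 Dependent Reachable Sets

### 4.1 The Pendulum

Where $\rho=\sqrt{f^2+p^2}$ is positive, (3) becomes
$$
\phi'=\frac{\nu p}{\rho},\qquad p'=\sin\phi-\Big(1-\frac{\nu f}{\rho}\Big)p,\qquad f'=-p\phi',\qquad u=\nu\,\frac{f+ip}{\rho}. \tag{5}
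$$
The quantity $h=\cos\phi-f+\nu\rho$ is a first integral of (5), and it determines $f$ from $(\phi,p)$. Thus (5) is a damped pendulum with angle $\phi$ and momentum $p$. It is upright at $\phi=0$ and hangs at $\phi=\pi$.

If $p$ vanishes at a finite $s_0$, or is bounded near $s_0=-\infty$, then
$$
p(s)=\int_{s_0}^s\exp\Big(-\int_q^s(1-u_1)\Big)\sin\phi(q)\,dq. \tag{6}
$$
Although (5) is singular at $\rho=0$, a release from rest is well defined.

**Lemma 4.1.** *Let $\phi_0\in[0,\pi)$ and $f_0\in\mathbb R$. Up to a shift of $s$, there is exactly one maximal solution of (5) in the region $p>0$, on an interval $(s_0,s_1)$, with $(\phi,p,f)\to(\phi_0,0,f_0)$ as $s\downarrow s_0$. Furthermore:*

1. *$s_0=-\infty$ if and only if $\phi_0=0$ and $f_0\ne0$.*
2. *If $s_1<\infty$, then $p\to0$ and $\phi\to\phi_1\in(\pi,2\pi)$ as $s\uparrow s_1$.*
3. *The control $u$ has a limit at $s_0$, and at $s_1$ when $s_1<\infty$.*

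*Proof.* Let $m(f)=f-\nu|f|$, which is strictly increasing. Necessarily $h=\cos\phi_0-m(f_0)$. Where $p>0$, the first integral gives
$$
\frac{df}{d\phi}=-p=-\frac1\nu\sqrt{[(1-\nu)f+h-\cos\phi]_+\,[(1+\nu)f+h-\cos\phi]_+}, \tag{7}
$$
where $[\cdot]_+$ is the positive part. The right side is continuous, and nonincreasing in $f$. Hence (7) has exactly one forward solution with $f(\phi_0)=f_0$.

Along this solution, the smaller expression in brackets is $g=m(f)+h-\cos\phi$. One has $g(\phi_0)=0$, and $dg/d\phi=\sin\phi$ wherever $g\le0$. Therefore $g>0$, and so $p>0$, for $\phi$ slightly above $\phi_0$. Define $s$ by $ds=\rho\,d\phi/(\nu p)$. Differentiating the first integral then recovers (5). This proves existence and uniqueness.

If $s_0=-\infty$, then (6) and $p\to0$ force $\phi_0=0$. If $\phi_0=0$ and $f_0\ne0$, the release point is an equilibrium at which (5) is smooth, so $s_0=-\infty$.

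If $f_0=0$, then $|f|+\nu\rho=\Delta:=\cos\phi_0-\cos\phi$, and $\Delta$ increases near $\phi_0$. There
$$
\frac{\Delta}{1+\nu}\le\rho\le\frac\Delta\nu,\qquad |f|=\int_{\phi_0}^{\phi}p\,d\phi\le\frac{(\phi-\phi_0)\Delta}{\nu}.
$$
Thus $u\to i\nu$ and $\phi'\to\nu$, so $s_0$ is finite. If $f_0\ne0$, then $u\to\nu\operatorname{sgn}f_0$. This proves item 1 and the first part of item 3.

Since $f$ decreases, $\nu\rho\le f_0+h+1$. So if $s_1<\infty$, the solution has a limit at $s_1$, and $p(s_1)=0$ by maximality. Formula (6) gives $\phi_1>\pi$. On $(s_0,s_1]$ one has $\cos\phi\le h+m(f)<\cos\phi_0$, so $\phi_1<2\pi$. Finally, either $f(s_1)\ne0$, or $f+ip$ reaches $0$ with limiting derivative $i\sin\phi_1\ne0$. In both cases $u$ has a limit. ∎

The map $(\phi,p)\mapsto(2\pi-\phi,-p)$ preserves (5). Thus, if $s_1<\infty$, Lemma 4.1 also provides a unique continuation with $p<0$. The *swing released at* $(\phi_0,f_0)$ is the solution of Lemma 4.1, followed, when $s_1<\infty$, by this continuation until $\phi$ returns to $\pi$ (or forever, if it does not).

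**Definition 4.2.** A *generating curve* is a solution $(\zeta,\tau)$ of the linear equations (2), driven by the control of a swing, with one of the following data.

| Type | Release | Condition on $(\zeta,\tau)$ |
|---|---|---|
| (a) | $\phi_0\in(0,\pi)$, $f_0=0$ | equals $(0,0)$ at $s_0$ |
| (b) | $\phi_0=0$, $f_0=0$ | equals $(\tau_0,\tau_0)$ at $s_0$, with $\tau_0\in[0,t_c]$ |
| (c) | $\phi_0=0$, $f_0\ne0$ | bounded as $s\to-\infty$ |

Let $\mathcal B$ be the union of these curves, including their initial points, and of their images under $\zeta\mapsto\bar\zeta$.

Each type is a one-parameter family. A curve is computed by solving the scalar equation (7), or its mirror image, and then by quadratures.

### 4.2 The DRS at All Times

The conditions (3) alone permit many oscillations. Lemma 3.2 confines the history to a half-plane, and this leaves only a single swing.

**Lemma 4.3.** *Let a history as in Lemma 3.3 satisfy $\operatorname{Im}\zeta\ge0$ throughout. Then its endpoint lies on a generating curve with the same $h$. If $S=\infty$, the curve is of type (b) or (c).*

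*Proof.* Almost everywhere on $\{p=0\}$ one has $p'=0$, hence $\sin\phi=0$, hence $u_2=\phi'=0$. In particular $p\not\equiv0$.

Since $p=\operatorname{Im}(e^{i\phi}\bar\zeta)$ and $\operatorname{Im}\zeta\ge0$,
$$
p>0\ \Rightarrow\ \phi\notin2\pi\mathbb Z,\qquad p<0\ \Rightarrow\ \phi\notin\pi+2\pi\mathbb Z. \tag{8}
$$
Let $J$ be a component of $\{p\ne0\}$, with left end $s_0\ge-\infty$. Both (5) and (6) hold on $J$. The functions $\phi$ and $f$ are monotone and bounded there, so they have limits $\phi_0$ and $f_0$ at $s_0$.

Suppose that $p<0$ on $J$. By (8), one may assume that $\phi$ decreases within $(\pi,3\pi)$. Formula (6) excludes $\phi_0>2\pi$. Thus $\phi\in(\pi,2\pi)$ on $J$, and by (6) $p$ cannot return to zero. So $J$ extends to $s=0$.

Suppose that $p>0$ on $J$. One may assume that $\phi$ increases within $(0,2\pi)$, and (6) gives $\phi_0<\pi$. If $s_0=-\infty$, then $\phi_0=0$. Indeed, otherwise (6) would bound $p$, and hence $\phi'$, away from zero on a half-line. Then (6) also gives $p\to0$ at $-\infty$.

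In every case, therefore, the solution on a positive component is that of Lemma 4.1. If it ends at $s_1<0$, then $\sin\phi_1<0$, so a negative component starts at $s_1$. By the previous case and uniqueness, this component is part of the same swing.

Consequently there are at most two components. Before the first one $u$ is real, so $\zeta=\tau$ there. The first component cannot be negative. If it were, then $\theta(s)=\phi(0)-\phi(s)\in(-\pi,0)$ for $s<0$, and (1) would give $\operatorname{Im}\zeta(0)<0$.

It remains to identify the release at the left end $s_0$ of the positive component.

- If $s_0=-\infty$, Lemma 4.1(1) gives type (c).
- If $s_0>-S$, then $p\equiv0$ before $s_0$, so $\phi_0=0$. Lemma 4.1(1) gives $f_0=0$, which is type (b).
- If $s_0=-S$ is finite, then $\zeta=\tau=f=0$ there. This is type (a), or type (b) with $\tau_0=0$. ∎

**Theorem 4.4.** *For pure pursuit in the plane with $0<\nu<1$, and for every $t\in[0,t_c]$,*
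$$
\mathcal D(t)=\Big\{1+\lambda(\zeta-1):\ (\zeta,\tau)\in\mathcal B,\ \ \lambda\in[0,1],\ \ 1+\lambda(\tau-1)=t\Big\}, \tag{9}
$$
*and $\partial\mathcal D(t)\subset\{\zeta:(\zeta,t)\in\mathcal B\}$. In $\mathbb R^n$, the DRS is the rotation of (9) about the initial LOS. Every point of the DRS is attained by a planar maneuver with speed exactly $\nu$ and piecewise continuous heading, during which the LOS rate changes sign at most once.*

*Proof.* Pure evasion, $u=\nu$, yields all the points $(\tau_0,\tau_0)$ with $\tau_0\in[0,t_c]$. By forward invariance, the curves of type (b) lie in $\mathcal S$. Every point of a curve of type (a) or (c) is the endpoint of a history. Hence $\mathcal B\subset\mathcal S$.

Let $(X,T)\in\partial\mathcal S$ with $\operatorname{Im}X\ge0$, and take the history from Lemma 3.2. If its control is real, then $X=T$, and $(X,T)$ is an initial point of type (b). Otherwise Lemma 4.3 applies. By symmetry, $\partial\mathcal S\subset\mathcal B$, which proves the claim about $\partial\mathcal D(t)$.

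A compact set that is star-shaped about $(1,1)$ is the union of the segments from $(1,1)$ to its boundary. Since $\partial\mathcal S\subset\mathcal B\subset\mathcal S$, the set $\mathcal S$ is the union of the segments from $(1,1)$ to $\mathcal B$. Its slice at time $t$ is (9). Lemma 3.2 gives the result in $\mathbb R^n$.

A point of (9) is attained in three phases.

1. The independent agent retreats along the LOS for time $(1-\lambda)/2$ and returns. Then $x_D=1-\lambda$ and $x_I=1$.
2. It plays the control of the swing, or its conjugate, in the direction of decreasing $s$, down to $s_0$.
3. For type (b), it performs pure evasion for $\tau_0$ times the range then remaining.

The speed is $\nu$ throughout, and $u_2=r\dot\theta$ changes sign at most once. The heading is piecewise continuous by Lemma 4.1(3). ∎

For $t\ne1$, the parameter in (9) is $\lambda=(t-1)/(\tau-1)$. One family of curves therefore gives the DRS at all times. Some of its points may be interior to the DRS, but (9) does not require identifying them.

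### 4.3 The Capture Set

The next theorem gives the counterpart of the Apollonius disc for pure pursuit.

**Theorem 4.5.** *For pure pursuit in the plane with $0<\nu<1$,*
$$
\mathcal K=\{1+\varrho e^{i\alpha}:\ |\alpha|\le\pi,\ 0\le\varrho\le R(|\alpha|)\},
$$
*where $R$ is the unique positive continuous function on $[0,\pi]$ that solves, on $(0,\pi)$,*
$$
\frac{dR}{d\alpha}=-R\sqrt{\frac{R^2}{\nu^2(1+2R\cos\alpha+R^2)}-1},\qquad R(0)=\frac{\nu}{1-\nu}. \tag{10}
$$
*Every full-speed run with constant heading $\psi$, $0<|\psi|<\pi$, ends in the interior of $\mathcal K$.*

*Proof.* Type (b) has $h=1$, and type (c) has $h=0$ only for $f_0=1/(1-\nu)$. Let $\Gamma$ be the longest initial part of this last curve on which $\operatorname{Im}\zeta\ge0$. By Lemmas 3.2 and 3.3 and the proof of Lemma 4.3, every point of $\partial\mathcal K$ in the open upper half-plane lies on $\Gamma$.

Along $\Gamma$, both $f+ip$ and $e^{i\phi}\bar\zeta$ are bounded solutions of (4), so they coincide. In particular $\rho=|\zeta|$. With $d=p-\sin\phi$ and $f-\nu\rho=\cos\phi$, equations (2) and (5) give
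$$
\zeta-1=e^{i\phi}(\nu\rho-id),\qquad \zeta'=id\,e^{i\phi},\qquad d'=-d+\nu^2p.
$$
The last equation shows that $d>0$ up to and including the reversal at $s_1$, if there is one. At a later zero of $d$ one would have $\operatorname{Im}\zeta=\nu\rho\sin\phi=\nu\rho p<0$. Hence $d>0$ on $\Gamma$.

Writing $\zeta-1=Re^{i\alpha}$, one finds
$$
R^2=\nu^2\rho^2+d^2,\qquad R'/R=-d^2/R^2,\qquad \alpha'=\nu\rho d/R^2.
$$
So $\alpha$ increases strictly from $0$, and $R$ decreases from $\nu/(1-\nu)$.

By Lemma 3.1, each ray from $1$ with $0<\alpha<\pi$ meets $\mathcal K$ in a segment of positive length, whose far end lies on $\Gamma$. Thus $\Gamma$ is the graph of the radial function over all of $(0,\pi)$, and (10) follows. Every real point of $\mathcal K$ is a limit of nonreal ones, as is seen by applying (2) with $u=i\nu$. Taking closures gives the formula for $\mathcal K$.

For $\alpha\le\pi/2$, the radicand in (10) increases with $R$, so the equation for $\log R$ has forward uniqueness. On $[\pi/2,\pi)$ the radicand is smooth and positive near the solution found, and ordinary uniqueness applies.

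Suppose that a run with constant heading $\psi\in(0,\pi)$ ends on $\partial\mathcal K$. Lemma 3.3 with $h=0$ gives $\dot x_I=\nu e^{i\beta}\bar\zeta/|\zeta|$, so $\arg\zeta$ is constant. On the other hand, $\zeta=1+\nu\tau e^{i(\psi-\theta)}$ and $\theta'=-\nu\sin(\psi-\theta)$. So $\arg\zeta$ is nonzero at $s=0$ and tends to $0$ at capture, a contradiction. ∎

**Corollary 4.6.** *In the same setting, the set $\mathcal T$ of all points to which the dependent agent can be led is the closure of the union of $\mathcal K$ with the segments joining $1$ to $\zeta$ and to $\bar\zeta$. Here $\zeta$ runs over the type (a) curve with $\phi_0=\pi/2$.*

*Proof.* By Lemmas 3.2, 3.3 and 4.3, a nonreal point of $\partial\mathcal T$ lies, up to conjugation, on a generating curve with $h=0$. This is either the stated curve or a curve of type (c), which lies in $\mathcal K$. The set $\mathcal T$ is star-shaped about $1$ and, as above, is the closure of its nonreal points. ∎

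## 5 The Optimization Problem for Proportional Navigation

Under PN with gain $N\ge1$, the heading of the dependent agent turns $N$ times as fast as the LOS. In this section the motion is planar and the initial heading is along the LOS. Thus $\dot x_D=e^{iN\theta}$, where $\theta$ is the continuous LOS angle and $\theta(0)=0$. Pure pursuit is the case $N=1$. With $k=N-1$ and lead angle $\sigma=k\theta$,
$$
\dot r=u_1-\cos\sigma,\qquad r\dot\theta=u_2-\sin\sigma. \tag{11}
$$
Let $\mathcal K_N$ be the capture set, which is symmetric under conjugation. The optimization problem is to push the capture point as far as possible in a given direction:
$$
H(\beta)=\max_{X\in\mathcal K_N}\langle X,e^{i\beta}\rangle.
$$

### 5.1 Extreme Capture Points

Let $\Theta=\{\theta:|k\theta|<\arcsin\nu\}$. Put $\ell=(\cos\sigma)^{-N/k}$, with $\ell=1$ when $k=0$, and define
$$
V=\langle z,\ell e^{iN\theta}\rangle=r\ell\cos\sigma,\qquad\text{so that}\qquad r\le V\le r\ell.
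$$

**Lemma 5.1.** *From any state with $\theta\in\Theta$, the angle stays in $\Theta$, and capture occurs within time $V/(1-\nu)$. The capture points attainable from that state form a compact set.*

*Proof.* In the clock $s$, (11) reads $\theta'=\sin\sigma-u_2$ and $r'=(\cos\sigma-u_1)r$. For $k>0$, the ends of $\Theta$ are equilibria for $u_2=\pm\nu$, so invariance follows by comparison. Next,
$$
\frac{d}{d\theta}\big(\ell e^{iN\theta}\big)=iN\ell\sec\sigma\;e^{i\theta}, \tag{12}
$$
which is perpendicular to $z$. Therefore
$$
\dot V=\langle\dot x_I,\ell e^{iN\theta}\rangle-\ell\le-(1-\nu)\ell. \tag{13}
$$
This gives the time bound, and also $r\le V\le V(0)e^{(1-\nu)s}$. The equations are affine in $u$, so the displacement $\int_{-\infty}^0re^{iN\theta}ds$ is weak-$*$ continuous in $u$. Compactness follows as in Lemma 3.1. ∎

Let $\mathcal K_N^+$ and $\mathcal K_N^-$ consist of the capture points of pursuits along which $\theta$ is nondecreasing and nonincreasing, respectively.

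**Theorem 5.2.** *For planar PN launched along the LOS, with $N\ge1$ and $0<\nu<1$, the value $H(\beta)$ is the minimum of $G(0)$ over the bounded, locally Lipschitz functions $G$ on $\Theta$ that satisfy*
$$
\cos(N\theta-\beta)+\nu\sqrt{G^2+G_\theta^2}\le G\cos\sigma+G_\theta\sin\sigma\quad\text{a.e.} \tag{14}
$$
*Along every maximizing pursuit, $\theta$ is monotone. Consequently $\mathcal K_N\subset\operatorname{conv}(\mathcal K_N^+\cup\mathcal K_N^-)$.*

*Proof.* Let $F(\theta)$ be the maximum of $\int\cos(N\theta(t)-\beta)\,dt$ up to capture, starting from range $1$ and angle $\theta$. By Lemma 5.1, the maximum exists and $F$ is bounded. Also $F(0)=H(\beta)$. By scaling, the maximum from range $r$ is $rF(\theta)$.

For a function $G$, set
$$
M_G(t)=\int_0^t\cos(N\theta-\beta)\,dt+rG(\theta).
$$
By the principle of optimality, $M_F$ is nonincreasing along every pursuit and constant along optimal ones. On a compact part of $\Theta$, the controls $\pm i\nu$ change $\theta$ by any small $\delta$ in time $O(|\delta|)$, while changing $r$ by $O(|\delta|)$. Hence $F$ is locally Lipschitz.

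Where $G$ is differentiable,
$$
\dot M_G=\cos(N\theta-\beta)+G\,(u_1-\cos\sigma)+G_\theta\,(u_2-\sin\sigma). \tag{15}
$$
Condition (14) says that (15) is nonpositive for all $|u|\le\nu$. Thus $F$ satisfies (14).

Conversely, let $G$ satisfy (14) outside a null set $Z$. At almost every time with $\theta(t)\in Z$ one has $\dot\theta=0$, so $u_2=\sin\sigma$ and (15) holds without its last term. A limit of (14) from points outside $Z$, along which $G_\theta$ converges, shows that $\dot M_G\le0$ at these times too. So $M_G$ is nonincreasing, and $H(\beta)\le G(0)$.

Suppose that $\theta$ is not monotone along an optimal pursuit. Then some interval of angles is crossed in both directions. A locally Lipschitz function of one variable maps null sets, and its set of critical points, to null sets. Hence, at almost every angle in that interval, (15) holds for $G=F$ at one time with $\dot\theta>0$ and at another with $\dot\theta<0$.

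At both times $\dot M_F=0$. The affine function (15) of $u$ therefore attains its maximum $0$ over the disc at two distinct points. This forces $F=F_\theta=0$, and so $\cos(N\theta-\beta)=0$, which cannot hold a.e. on an interval.

Finally, each extreme point of $\operatorname{conv}\mathcal K_N$ lies in $\mathcal K_N$ and maximizes some nonzero linear functional. It thus lies in $\mathcal K_N^+\cup\mathcal K_N^-$. ∎

Although (11) is nonlinear, two pursuits can be added once their LOS angles are synchronized.

**Lemma 5.3.** *The set $\mathcal K_N^+$ is convex.*

*Proof.* Take two pursuits with nondecreasing LOS angle and capture points $X_1,X_2$. Scale them in space and time by $\lambda_1,\lambda_2>0$, where $\lambda_1+\lambda_2=1$. Let $\theta_j:[0,T_j)\to\Theta$ be the resulting angles. Let $\mu_j$ be the image of Lebesgue measure under $\theta_j$, and put $\mu=\mu_1+\mu_2$.

The support of $\mu$ is an interval starting at $0$. So there is a continuous nondecreasing function $\theta$ on $[0,T_1+T_2)$ that carries Lebesgue measure to $\mu$. Define
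$$
t_j(t)=\int_0^t\frac{d\mu_j}{d\mu}(\theta)\,dt.
$$
Then $\dot t_j\ge0$ and $\dot t_1+\dot t_2=1$. If $\theta(t)=b$, then $\mu_j([0,b))\le t_j(t)\le\mu_j([0,b])$. Hence $\theta_j(t_j(t))=\theta(t)$ whenever $t_j(t)<T_j$.

Set $x_D(t)=\sum_jx_{D,j}(t_j(t))$ and $x_I(t)=\sum_jx_{I,j}(t_j(t))$. These paths start at $0$ and $1$, and they satisfy
$$
z=\big(r_1(t_1)+r_2(t_2)\big)e^{i\theta},\qquad \dot x_D=e^{iN\theta},\qquad |\dot x_I|\le\nu.
$$
They form a PN pursuit with nondecreasing angle, captured at $\lambda_1X_1+\lambda_2X_2$. ∎

### 5.2 The Critical Speed Ratio

The head-on run ends at $1/(1+\nu)$, the leftmost point of the Apollonius disc. The next lemma decides when another maneuver gets farther. Put
$$
\nu_N=\frac{2N-1}{2N+1}.
$$

**Lemma 5.4.** *The bound $\operatorname{Re}X\ge1/(1+\nu)$ holds on all of $\mathcal K_N$ if and only if $\nu\le\nu_N$.*

*Proof.* Let $\nu\le\nu_N$, and consider
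$$
W=\operatorname{Re}\big(2x_I-(1-\nu)x_D\big)-V.
$$
This equals $1$ initially and $(1+\nu)\operatorname{Re}X$ at capture, so it suffices to prove $\dot W\ge0$. With $c=\cos N\theta$, (13) gives
$$
\dot W\ge\ell-(1-\nu)c-\nu\,|2-\ell e^{iN\theta}|.
$$
For fixed $\theta$, the right side is affine in $\nu$, and at $\nu=0$ it equals $\ell-c\ge0$. It is therefore enough to check it at $\nu_N$, where the claim reads
$$
(2N+1)\ell-2c\ge(2N-1)\sqrt{4-4\ell c+\ell^2}.
$$
The left side is positive, and the difference of the squares is
$$
4(\ell-c)^2+4(2N-1)\Psi,\qquad \Psi=\ell^2+2k\ell c-2k-1.
$$
If $k=0$, then $\Psi\equiv0$. If $k>0$, then $\Psi$ is even, $\Psi(0)=0$, and by (12)
$$
\Psi_\theta=2N\ell\sec\sigma\,(\ell\sin\sigma-k\sin\theta).
$$
For $\theta\ge0$ one has $\ell\sin\sigma\ge\tan\sigma\ge k\theta\ge k\sin\theta$. Hence $\Psi\ge0$, as required.

Now let $\nu>\nu_N$. Take a smooth $\xi$ with compact support in $(-\infty,0)$. For small $\varepsilon$, prescribe
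$$
\theta(s)=\varepsilon e^{-(1+\nu)s/2}\xi(s),\qquad u_2=\sin\sigma-\theta',\qquad u_1=-\sqrt{\nu^2-u_2^2}.
$$
This is an admissible perturbation of the head-on run. On the support of $\xi$,
$$
r=e^{(1+\nu)s}\big(1+O(\varepsilon^2)\big),\qquad
\operatorname{Im}\dot x_I=\varepsilon e^{-(1+\nu)s/2}(b\xi-\xi')+O(\varepsilon^3),
$$
where $b=N-(1+\nu)/2>0$. Both agents end at $X$, and $\operatorname{Re}\dot x_I=-\sqrt{\nu^2-(\operatorname{Im}\dot x_I)^2}$. Therefore
$$
\begin{aligned}
(1+\nu)\operatorname{Re}X-1&=\int_0^T\big(\nu\cos N\theta+\operatorname{Re}\dot x_I\big)\,dt\\
&=\frac{\varepsilon^2}{2\nu}\int\Big[\xi'^2+(b^2-\nu^2N^2)\xi^2\Big]ds+O(\varepsilon^4).
\end{aligned}
$$
The inequality $\nu>\nu_N$ is equivalent to $b<\nu N$. The last integral is then negative for $\xi(s)=\xi_0(s/L)$, with $\xi_0\not\equiv0$ fixed and $L$ large. ∎

**Theorem 5.5.** *For planar PN launched along the LOS, with $N\ge1$ and $0<\nu<1$, the following are equivalent.*

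1. *The capture set $\mathcal K_N$ is convex.*
2. *No maneuver ends with $\operatorname{Re}X<1/(1+\nu)$.*
3. *$\nu\le(2N-1)/(2N+1)$.*

*When they hold, $\mathcal K_N=\{X:\langle X,e^{i\beta}\rangle\le H(\beta)\text{ for all }\beta\}$, with $H$ given by Theorem 5.2.*

*Proof.* Statements 2 and 3 are equivalent by Lemma 5.4. The other implications use a bound on the remaining time. If $\theta$ is nondecreasing, then $u_2\ge\sin\sigma\ge0$, and so
$$
-\dot r\ge\kappa(\sigma):=\cos\sigma-\sqrt{\nu^2-\sin^2\sigma}=\frac{1-\nu^2}{\cos\sigma+\sqrt{\nu^2-\sin^2\sigma}}.
$$
The function $\kappa$ increases from $\kappa(0)=1-\nu$. Along such a pursuit, with capture time $T$,
$$
T-t\le\frac{r}{\kappa(\sigma)}\le\frac{r}{1-\nu}. \tag{16}
$$

*Statement 3 implies statement 1.* It is first shown that $\operatorname{Im}X\ge0$ on $\mathcal K_N^+$.

Suppose that $\nu\le1/2$. By (16), $|X-x_I|\le\nu(T-t)\le r$, so $\langle X-x_D,e^{i\theta}\rangle\ge0$. It follows that
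$$
\frac{d}{dt}\langle X-x_D,ie^{i\theta}\rangle=-\sin\sigma-\dot\theta\,\langle X-x_D,e^{i\theta}\rangle\le0.
$$
The differentiated quantity starts at $\operatorname{Im}X$ and ends at $0$, so $\operatorname{Im}X\ge0$.

Suppose that $\nu>1/2$, so that $N>3/2$. If $N\ge2$, then $N\theta<2\arcsin\nu<\pi$. If $N<2$, then $\nu<3/5$, and $N\theta<3\arcsin\nu<\pi$. In both cases $\operatorname{Im}X=\int\sin N\theta\,dt\ge0$.

By Lemmas 5.1 and 5.4, the real parts of the points of $\mathcal K_N^+$ lie in $[1/(1+\nu),\,1/(1-\nu)]$. Constant real controls show that $\mathcal K_N^+$ contains this whole segment. Thus $\mathcal K_N^+$ is a convex subset of the upper half-plane that contains the vertical segment from each of its points to the real axis. The union of such a set with its mirror image is convex. By Theorem 5.2, this union is $\mathcal K_N$.

*Statement 1 implies statement 2.* Suppose that statement 2 fails, and let $X$ be any leftmost point of $\mathcal K_N$. By Theorem 5.2 and symmetry, its pursuit may be assumed to have nondecreasing $\theta$. Also $\theta\not\equiv0$, since a pursuit along the axis has $X=T\ge1/(1+\nu)$.

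Suppose that $N\theta$ exceeds $\pi$ at some time, and consider the first instant with $N\theta=\pi$. By (16), the later leftward displacement of $x_D$ is strictly less than the value of $r/\kappa(\sigma)$ at that instant. But the control $u=\sqrt{\nu^2-\sin^2\sigma}+i\sin\sigma$ freezes $\theta$ and achieves exactly $r/\kappa(\sigma)$. This contradicts the choice of $X$.

Hence $0\le N\theta\le\pi$ and $\operatorname{Im}X>0$. So no leftmost point is real. The points $X$ and $\bar X$ belong to $\mathcal K_N$, and their midpoint does not.

The final formula holds because a compact convex set is the intersection of its supporting half-planes. ∎

**Corollary 5.6.** *In every dimension $n\ge2$, the capture set of pure pursuit with $v_D>v_I$ is convex if and only if $v_D\ge3v_I$.*

*Proof.* Take $N=1$ and apply Lemma 3.2. A planar set that is symmetric about an axis is convex exactly when its solid of revolution is. ∎

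The ratio $1/3$ is the point of critical damping of the pendulum (5). For $h=0$, its linearization at the hanging position has characteristic polynomial $\lambda^2+(1+\nu)\lambda+\nu(1+\nu)$, whose discriminant is $(1+\nu)(1-3\nu)$.

Theorem 5.5 also gives a rule for choosing the gain. No strategy can capture the head-on run before it reaches $1/(1+\nu)$. Planar PN launched along the LOS holds every maneuver to this depth exactly when $N\ge(1+\nu)/(2(1-\nu))$. For $N=3,4,5$, the critical ratios are $5/7$, $7/9$ and $9/11$. Since $5/7>1/\sqrt2$, the theorem determines this capture set whenever $N\ge3$ and $v_D\ge\sqrt2\,v_I$.

## 6 Conclusion

For a faster dependent agent with simple motion and point capture, the DRS of pure pursuit has been determined at all times and in all dimensions, together with its capture set. For planar PN launched along the LOS, the capture set is convex exactly up to the speed ratio $(2N-1)/(2N+1)$, and it is determined in that range. Two questions remain for $N>1$. One is the DRS at a fixed time. The other is the exact capture set above the threshold, where only its convex hull is obtained here.
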